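\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{iteration}{Iteration}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gr}{\gamma^{\mathrm{r}}}
\newcommand{\Wt}{\widetilde{W}}

\begin{document}
\title{\textit{From Contraction to Counting}: A Short Proof of the OnePDSI Convergence Theorem for Remote Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goal-oriented sampling under random delay leads to a finite decision process with a fractional objective, which Li, Wu, Lee, and Sun solve by the iteration \textsc{OnePDSI}. Their main theorem states that, if the lifted process is unichain and the step parameter lies in $(0,1)$, the iteration converges and its optimality gap after $K$ steps is $\mathcal{O}(1/R^K)$. We give a short, self-contained proof. One counting lemma, applied twice, replaces the matrix products, contraction estimates, compactness arguments, and error bounds of earlier approaches. It gives $R=(1-\alpha^N)^{-1/N}$, where $N$ is the number of lifted states and $\alpha$ is an explicit lower bound on the nonzero transition probabilities used by the iteration. In place of the unichain property, we need only that one stationary policy attain the smallest possible average cost from every state. This condition is also necessary for convergence. The relaxation matters, because the lifted process is never unichain when there are two or more control actions. Our condition holds whenever one control action makes the source irreducible and aperiodic.
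\end{abstract}

\section{Introduction}
Age of Information measures how old a receiver's knowledge of a source is \cite{kaul}, and sampling rules that keep it small under random delay are well understood \cite{sun}. When the receiver also controls the source, what matters is the cost of its decisions. Li, Wu, Lee, and Sun \cite{li} model this situation by an age-aware remote Markov decision process (MDP) and reduce it to a finite \textit{lifted} MDP. They compute the optimal average cost $\rho^\star$ by the One-layer Primal-Dinkelbach Synchronous Iteration (\textsc{OnePDSI}), which is also the first stage of their algorithm for the rate-constrained problem.

Their main theorem \cite[Theorems 5 and 6]{li} concerns a unichain lifted MDP and a step parameter $0<\kappa<1$. It states that the rescaled iterates converge to the solution of the optimality equations, and that the estimates $\rho_K$ satisfy $|\rho_K-\rho^\star|=\mathcal{O}(1/R^K)$ for some $R>1$. The proof occupies three appendices. This raises the question: \textit{How little is needed to prove that the iteration converges exponentially?}

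In this paper, we derive the theorem from two observations about the increments of the iteration. First, a positive maximum or a negative minimum of the increment shrinks by a fixed factor within $N$ steps, unless the increment has that sign on a whole recurrent class of a minimizing policy. Second, the mean increment on such a class is the excess cost of the class, which is nonnegative and takes finitely many values. The negative part therefore decays exponentially from the start. This forces the increments to zero, after which the positive part decays for the same reason.

\section{Related Work and Our Novelty}
\textsc{OnePDSI} is White's relative value iteration \cite{white} applied after Schweitzer's data transformation \cite{schweitzer}. Its exponential convergence can therefore be deduced from known results, and our contribution is the proof. Table~\ref{tab} compares the available routes.

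\subsection{Convergence Through Contraction}
The proof in \cite{li} is of White's type. It rests on a uniformly positive column in products of the transition matrices selected by the iteration. For unichain models with self-loops, Federgruen, Schweitzer, and Tijms \cite{fst} showed that a power of the Bellman operator contracts the span seminorm; see also van der Wal \cite{wal} and Akian \textit{et al.} \cite[Lemma 16, Theorems 17 and 19]{akian}.

This is the shortest earlier route that we know for unichain models. It shows that two growing sets of reachable states must meet, bounds the ergodicity coefficient of matrix products, and applies the contraction principle. In the remote MDP, however, contraction can fail as soon as there are two control actions (Example~\ref{ex}).

\subsection{Convergence Without Contraction}
\textbf{Convergence First, Rate Second:} Platzman \cite{platzman} proved convergence of the gain estimates for simply connected models. Schweitzer and Federgruen \cite{sf} proved that undiscounted value iteration is geometric whenever it converges. Zijm \cite{zijm} gave a simpler proof of that implication, with a bound on the rate.\footnote{Our description of \cite{zijm} is based on its abstract.} A short modern route starts from the existence of a fixed point. It obtains convergence from Ishikawa's theorem \cite{ishikawa} or from \cite[Theorem 3.2]{lins}, and then an unspecified rate from Lins's compactness argument for piecewise affine maps \cite[Theorem 4.2]{lins}.

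\textbf{Error Bounds:} For weakly communicating MDPs, Kar \textit{et al.} \cite{kar} and Zurek and Chen \cite{zurek} bound the distance to the solution set by a multiple of the Bellman residual. Together with the $\mathcal{O}(1/\sqrt{K})$ residual estimate of Cominetti, Soto, and Vaisman \cite{csv}, this gives geometric convergence \cite[Theorem 5.1]{zurek}. The final deduction is brief, but both inputs take substantial work. The resulting constants can be much better than ours.

\begin{table}[t]
\centering
\caption{Routes to Exponential Convergence}\label{tab}
\begin{tabular}{p{1.75cm}p{4.4cm}p{1.2cm}}
\toprule
\textbf{Route}&\textbf{Main ingredients}&\textbf{Nonunique solutions}\\
\midrule
Contraction \cite{fst,wal,akian}&Two nested families of sets; ergodicity coefficient of products; contraction principle&No\\[2pt]
Compactness \cite{ishikawa,lins}&Existence of a fixed point; convergence theorem; local homogeneity and compactness&Yes\\[2pt]
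Error bound \cite{kar,zurek}&Existence of a fixed point; error bound; residual estimate of \cite{csv}&Yes\\[2pt]
This work&One nested family of sets; averaging over a recurrent class&Yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Novelty of Our Work}
\begin{itemize}
\item \textbf{Method:} We treat the two signs of the increment separately and exclude a trapped sign by averaging. One lemma then gives the existence of a solution, convergence, and an explicit rate. The tools are classical. Counting nested sets is the device behind the contraction route, the inequalities \eqref{sandwich} underlie the bounds of White and Odoni \cite{white,odoni}, and the fact that a small residual forces a minimizing policy to be optimal is used, for example, in \cite{kar}. The simplification is to estimate the negative part \textit{first}, which needs neither a fixed point nor any assumption on the chain structure.
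\item \textbf{Scope:} We show that the unichain hypothesis of \cite{li} can hold only with a single control action. Our proof covers that hypothesis and every other finite model in which the optimality equations are solvable, including the one simulated in \cite{li}.
\end{itemize}

\subsection{Notations}
Vector inequalities and minima over policies are taken entrywise, and a scalar added to a vector is added to every entry. We write $\|v\|=\max_i|v(i)|$ and $\spn(v)=\max v-\min v$. A set is \textit{closed} for a stochastic matrix $Q$ if no transition of positive probability leaves it.

We use two textbook facts about a finite stochastic matrix \cite[Appendix A]{puterman}. Every nonempty closed set contains a recurrent class. Each recurrent class supports exactly one stationary distribution, and these distributions span the row vectors $\mu$ with $\mu Q=\mu$. No result on MDPs is assumed.

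\section{System Model and Problem Formulation}
\subsection{The Lifted MDP}
We recall the model of \cite{li}. A source on a finite set $\mathcal{S}$ has transition matrix $\mathbf{P}_a$ and cost $\mathcal{C}(s,a)$ under a control $a$ from a finite set $\mathcal{A}$. Delays are independent copies of a random variable $Y$ with values in a finite set $\mathcal{Y}$ of positive integers. Waiting times lie in a finite set $\mathcal{Z}$ of nonnegative integers.

At a delivery, the lifted state $\gamma=(s,y,a)$ records the sample, its delay, and the previous control. There are $N=|\mathcal{S}||\mathcal{Y}||\mathcal{A}|$ such states. A decision $(z,b)\in\mathcal{Z}\times\mathcal{A}$ fixes the waiting time and the control until the next delivery. The next state is $\gamma'=(s',y',a')$ with probability
\begin{equation}\label{kernel}
p(\gamma'|\gamma,z,b)=\Pr(Y=y')\,[\mathbf{P}_a^y\mathbf{P}_b^z]_{s,s'}\,\mathbf{1}\{a'=b\}.
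\end{equation}
The epoch has mean length $f(z)=z+\E[Y]\ge1$ and mean cost
\[
q(\gamma,z,b)=\E\sum_{t=0}^{z+Y-1}\sum_{s'}[\mathbf{P}_a^y\mathbf{P}_b^t]_{s,s'}\,\mathcal{C}(s',b).
\]

\begin{problem}[Average Cost per Slot]\label{prob}
Given $\gamma_0$, find
\[
\rho^\star=\inf_{\psi}\limsup_{n\to\infty}
\frac{\sum_{i<n}\E_\psi[q(\gamma_i,z_i,b_i)]}{\sum_{i<n}\E_\psi[f(z_i)]},
\]
where $\psi$ ranges over randomized history-dependent strategies.
\end{problem}

Fix a reference state $\gr$. The optimality equations for a pair $(\rho,W)$ are $W(\gr)=0$ and, for every $\gamma$,
\begin{equation}\label{oe}
\begin{split}
W(\gamma)=\min_{z,b}\big\{&q(\gamma,z,b)-\rho f(z)\\
&+\E[W(\gamma')|\gamma,z,b]\big\}.
\end{split}
\end{equation}
In \cite[Theorem 4]{li}, the normalization is written as $\rho=\min_{z,b}\{(q+\E[W(\gamma')])/f\}$ at $\gr$. Given \eqref{oe}, the two forms are equivalent, because dividing each term by a positive number does not affect whether a finite minimum is zero.

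\subsection{The Iteration}
Fix $0<\kappa<1$, put $\theta=\kappa\E[Y]$, and define
\[
\begin{split}
&(\T w)(\gamma)=w(\gamma)\\
&\quad+\min_{z,b}\frac{q(\gamma,z,b)+\theta\big(\E[w(\gamma')|\gamma,z,b]-w(\gamma)\big)}{f(z)}.
\end{split}
\]
By the same observation about minima,
\begin{equation}\label{equiv}
(\rho,\theta w)\text{ satisfies \eqref{oe}}\iff \T w=w+\rho .
\end{equation}

\begin{iteration}[\textsc{OnePDSI} \cite{li}]\label{it}
From any $\Wt_0$ with $\Wt_0(\gr)=0$, compute
\[
\rho_{K+1}=(\T\Wt_K)(\gr),\qquad \Wt_{K+1}=\T\Wt_K-\rho_{K+1}.
\]
\end{iteration}

A \textit{policy} $\phi$ assigns one decision to each lifted state. Let $p_\phi$, $q_\phi$, and $f_\phi$ be its transition matrix, costs, and epoch lengths. Set
\[
c_\phi=q_\phi/f_\phi,\qquad Q_\phi=I+\diag(\theta/f_\phi)(p_\phi-I),
\]
with entrywise division. Then
\begin{equation}\label{bellman}
\T w=\min_\phi\,(c_\phi+Q_\phi w),
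\end{equation}
and one policy attains the minimum in all entries at once. Since $\theta/f\le\kappa$, each $Q_\phi$ is stochastic with diagonal at least $1-\kappa$. All its nonzero entries are at least
\[
\alpha=\min\Big\{1-\kappa,\ \frac{\theta\,p_{\min}}{\max_z f(z)}\Big\}\in(0,1),
\]
where $p_{\min}$ is the least nonzero value of \eqref{kernel}.

\subsection{Chain Structure}
The matrices $p_\phi$ and $Q_\phi$ have the same off-diagonal support, hence the same recurrent classes. If $\mu$ is the stationary distribution of $Q_\phi$ on such a class, we call $\mu c_\phi$ the \textit{gain} of the class. It is the cost per slot in that class, since $\mu/f_\phi$ is invariant for $p_\phi$. There are finitely many policies and therefore finitely many gains. Let $g$ be the smallest.

\begin{assumption}\label{as}
Some policy has gain $g$ on all of its recurrent classes.
\end{assumption}

The lifted MDP is \textit{unichain} if every policy has exactly one recurrent class. Assumption~\ref{as} is then immediate. The next lemma explains why we work with the weaker condition; the convergence proof does not use it.

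\begin{lemma}\label{chain}
The following assertions hold.

($i$) If $|\mathcal{A}|\ge2$, the lifted MDP is not unichain.

($ii$) If some $\mathbf{P}_a$ is irreducible and aperiodic, then Assumption~\ref{as} holds, whatever the costs.
\end{lemma}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

By part ($i$), the sufficient condition for the unichain property in \cite[Theorem 1]{li} is incorrect as stated: it is met whenever all $\mathbf{P}_a$ have positive entries. The two-action model simulated in \cite{li} is of this kind, and part ($ii$) covers it. Liotet observed a similar loss of the unichain property in another delayed model \cite[Sec.~7.3.4]{liotet}.

\begin{example}[Failure of Contraction]\label{ex}
Let $\mathcal{S}=\mathcal{A}=\{0,1\}$, $Y=1$, $\mathcal{Z}=\{0\}$, and $\mathcal{C}(s,a)=\mathbf{1}\{s\ne a\}$. From either state, let control $a$ move the source to state $a$ with probability $3/4$. Then $f=1$, while $q=1/4$ if $b=a$ and $q=3/4$ otherwise. The vector $w(s,1,a)=ta$ satisfies $\T w=w+1/4$ for every $|t|\le1/(2\kappa)$. Hence no power of $\T$ strictly contracts the span, although Assumption~\ref{as} holds.
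\end{example}

\section{Convergence of \textsc{OnePDSI}: A One-Lemma Approach}
\subsection{The Counting Lemma}
Put $\epsilon=\alpha^N$ and $R=(1-\epsilon)^{-1/N}>1$.

\begin{lemma}[Shrinking or Trapping]\label{key}
Let $\Pi_0,\dots,\Pi_{N-1}$ be $N\times N$ stochastic matrices with positive diagonals and all nonzero entries at least $\alpha$. Let $\beta\ge0$, and let vectors $u_0,\dots,u_N$ satisfy $u_0\le\beta$ and $u_{k+1}\le\Pi_ku_k$. Then at least one of the following holds:

($i$) $u_N\le(1-\epsilon)\beta$;

($ii$) some $\Pi_k$ has a recurrent class on which $u_0,\dots,u_{k+1}$ are all strictly positive.
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\subsection{Convergence and Its Rate}
\begin{theorem}[Exponential Convergence]\label{main}
Let $0<\kappa<1$ and let Assumption~\ref{as} hold. Then $\rho^\star=g$ from every initial state. For every starting vector in Iteration~\ref{it}, there are a solution $(\rho^\star,W^\star)$ of the optimality equations and a constant $M$ such that, for all $K\ge1$,
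\begin{align}
|\rho_K-\rho^\star|&\le M(1-\epsilon)^{(K-1)/N}=\mathcal{O}(1/R^K),\label{rate1}\\
\Big\|\Wt_K-\frac{W^\star}{\kappa\E[Y]}\Big\|&\le\frac{2M(1-\epsilon)^{K/N}}{1-(1-\epsilon)^{1/N}}.\label{rate2}
\end{align}
Conversely, Assumption~\ref{as} holds if \eqref{oe} has a solution, and in particular if $\Wt_K$ converges for some starting vector.
\end{theorem}
\begin{proof}[Proof Sketch]
Apply Lemma~\ref{key} to the increments $d_K=\T\Wt_K-\Wt_K-g$. For $-d_K$, alternative ($ii$) would give a gain below $g$. Thus the negative parts are summable, and Assumption~\ref{as} then gives $d_K\to0$. For $d_K$ and large $K$, alternative ($ii$) would give a gain above $g$ but closer to it than any other gain. Appendix~\ref{appB} contains the full proof.
\end{proof}

The rate $R$ is independent of the costs and of $\Wt_0$. In general, $M$ and $W^\star$ depend on both. The unichain hypothesis gives two further conclusions.

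\begin{theorem}[The Unichain Case]\label{uni}
Let $0<\kappa<1$ and let the lifted MDP be unichain. Then the optimality equations have exactly one solution, and \eqref{rate1} and \eqref{rate2} hold for every starting vector with
\[
M=\spn(\T\Wt_0-\Wt_0)/(1-\epsilon).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

This contains \cite[Theorems 5 and 6]{li}. There the rate is $(1-\epsilon)^{-1/L}$ for a pair $(L,\epsilon)$ that is asserted to exist but not computed. Here the pair is $(N,\alpha^N)$. Remark~\ref{rem:white} shows that any pair with the property required in \cite{li} may be used instead.

\begin{remark}[$\tau$-RVI]
Replace $(q,f,\theta)$ by $(q-\lambda f,1,\tau)$, where $0<\tau<1$, and take $\alpha=\min\{1-\tau,\tau p_{\min}\}$. Iteration~\ref{it} becomes the $\tau$-RVI algorithm of \cite{li}, and the proofs apply unchanged. This gives \cite[Theorems 2 and 3]{li} for $0<\tau<1$.
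\end{remark}

\section{Conclusion and Future Directions}
We have derived the exponential convergence of \textsc{OnePDSI} from one counting lemma and one averaging identity. For finite models and $0<\kappa<1$, the proof applies exactly when the optimality equations are solvable.

\textbf{Future directions.} The constant $\alpha^N$ ignores the product structure of the lifted state, which may yield better rates. We have also not treated the rate-constrained results of \cite{li}. Since the lifted MDP can have several recurrent classes, the policy obtained there from a linear program needs a separate analysis.

\appendices
\section{Proof of Lemma~\ref{key}}\label{appA}
By induction, $u_k\le\beta$ for all $k$. Define
\[
H_k=\{i:\ \beta-u_k(i)<\alpha^k\beta\},
\]
and note that $u_k>0$ on $H_k$. If $i\in H_{k+1}$ and $\Pi_k(i,j)>0$, then
\[
\begin{split}
\alpha\big(\beta-u_k(j)\big)&\le[\Pi_k(\beta-u_k)](i)\\
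&\le\beta-u_{k+1}(i)<\alpha^{k+1}\beta,
\end{split}
\]
so $j\in H_k$. Taking $j=i$ gives $H_0\supseteq\dots\supseteq H_N$. If ($i$) fails, these $N+1$ sets are nonempty, so $H_{k+1}=H_k$ for some $k<N$. This set is closed for $\Pi_k$, and any recurrent class inside it satisfies ($ii$).\hfill$\blacksquare$

\section{Proof of Theorem~\ref{main}}\label{appB}
Let $x_0=\Wt_0$, $x_{K+1}=\T x_K-g$, and $d_K=x_{K+1}-x_K$. Since $\T$ commutes with adding constants,
\begin{equation}\label{readout}
\Wt_K=x_K-x_K(\gr),\qquad \rho_{K+1}=g+d_K(\gr).
\end{equation}
Let $(c_K,Q_K)$ attain the minimum in \eqref{bellman} at $x_K$. Using each of two consecutive minimizers in place of the other gives
\begin{equation}\label{sandwich}
Q_{K+1}d_K\le d_{K+1}\le Q_Kd_K .
\end{equation}
In particular, $\min d_K$ is nondecreasing and $\max d_K$ is nonincreasing. Moreover, $d_K=c_K-g+(Q_K-I)x_K$. Hence the stationary distribution $\mu$ of any recurrent class of $Q_K$ satisfies
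\begin{equation}\label{average}
\mu d_K=\mu c_K-g\ge0 .
\end{equation}

\subsection{The Negative Part Decays}
Apply Lemma~\ref{key} with $u_k=-d_{K+k}$ and $\Pi_k=Q_{K+k+1}$. Alternative ($ii$) would make $d_{K+k+1}$ negative on a recurrent class of $Q_{K+k+1}$, contrary to \eqref{average}. So ($i$) holds in every window of $N$ steps, and
\begin{equation}\label{lower}
d_K\ge-\|d_0\|(1-\epsilon)^{\lfloor K/N\rfloor}.
\end{equation}

\subsection{The Increments Vanish}
Let $\phi$ be the policy in Assumption~\ref{as}. Every stationary distribution of $Q_\phi$ annihilates $c_\phi-g$, so $c_\phi-g=(I-Q_\phi)h$ for some vector $h$. By \eqref{bellman},
\[
x_{K+1}-h\le Q_\phi(x_K-h),
\]
so $x_K$ is bounded above. In each entry, the series $\sum_Kd_K$ thus has partial sums bounded above, and its negative terms are summable by \eqref{lower}. It therefore converges, and $d_K\to0$.

\subsection{The Positive Part Decays}
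The numbers $\mu c_K-g$ in \eqref{average} lie in a fixed finite set. Since $d_K\to0$, they are all zero from some index $K_0$ on. For $K\ge K_0$, apply Lemma~\ref{key} with $u_k=d_{K+k}$ and $\Pi_k=Q_{K+k}$. Alternative ($ii$) would give $\mu d_{K+k}>0$ for a recurrent class of $Q_{K+k}$, so again ($i$) holds. Together with \eqref{lower} and $\|d_K\|\le\|d_0\|$, this yields
\begin{equation}\label{decay}
\|d_K\|\le M(1-\epsilon)^{K/N}\qquad(K\ge0),
\end{equation}
where $M=\|d_0\|(1-\epsilon)^{-1-K_0/N}$.

\subsection{Identifying the Limit}\label{limit}
By \eqref{decay}, $x_K$ tends to some $x_\infty$, and $\T x_\infty=x_\infty+g$ by continuity. Put $W^\star=\theta(x_\infty-x_\infty(\gr))$. By \eqref{equiv}, $(g,W^\star)$ solves the optimality equations. Substituting \eqref{decay} and its tail sum into \eqref{readout} gives \eqref{rate1} and \eqref{rate2}, with $g$ in place of $\rho^\star$.

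Under any strategy, \eqref{oe} implies
\[
\E[q(\gamma_i,z_i,b_i)-gf(z_i)]\ge\E[W^\star(\gamma_i)-W^\star(\gamma_{i+1})],
\]
with equality for a minimizing policy. Sum over $i<n$ and divide by $\sum_{i<n}\E[f(z_i)]\ge n$. The right side telescopes and tends to zero. Hence $\rho^\star=g$.

\subsection{The Converse}\label{converse}
Suppose $\T w=w+\rho$. Then $c_\phi+Q_\phi w\ge w+\rho$ for every $\phi$, with equality for a minimizer. Averaging over recurrent classes shows that every gain is at least $\rho$, and that all gains of the minimizer equal $\rho$. So $\rho=g$ and Assumption~\ref{as} holds. Such a $w$ is supplied by any solution of \eqref{oe}, through \eqref{equiv}, and by the limit of $\Wt_K$ when it exists.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{uni}}\label{appC}
Both additions to Theorem~\ref{main} follow from the classical span estimate \cite{fst,wal}, which Lemma~\ref{key} also yields. Suppose that $\Pi'_kv_k\le v_{k+1}\le\Pi_kv_k$ for $k<N$, where all matrices are of the form $Q_\phi$. We claim that
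\begin{equation}\label{span}
\spn(v_N)\le(1-\epsilon)\spn(v_0).
\end{equation}
Otherwise there is a number $t$ with
\begin{align*}
\epsilon t&>\min v_N-(1-\epsilon)\min v_0\ \ge\ \epsilon\min v_0,\\
\epsilon t&<\max v_N-(1-\epsilon)\max v_0\ \le\ \epsilon\max v_0.
\end{align*}
Then alternative ($i$) fails both for $u_k=v_k-t$ and for $u_k=t-v_k$, each with $\beta=\max u_0>0$. So one policy has a recurrent class in $\{v_0>t\}$ and another has one in $\{v_0<t\}$. A policy agreeing with each on its class has two recurrent classes, a contradiction.

For the constant, take $v_k=d_{K+k}$. The extremes of $d_K$ tend monotonically to zero, so
\[
\|d_K\|\le\spn(d_K)\le\spn(d_0)(1-\epsilon)^{\lfloor K/N\rfloor}.
\]
This is \eqref{decay} with the stated $M$, and Appendix~\ref{limit} applies.

For uniqueness, every solution has $\rho=g$ by Appendix~\ref{converse}. Let $\theta w$ and $\theta w'$ be two solutions, with minimizing policies $\phi$ and $\phi'$. The vector $v=w-w'=\T w-\T w'$ satisfies $Q_\phi v\le v\le Q_{\phi'}v$. Applying \eqref{span} to the constant sequence $v$ gives $\spn(v)=0$. Since $v(\gr)=0$, we get $v=0$.\hfill$\blacksquare$

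\begin{remark}\label{rem:white}
The constants $(L,\epsilon')$ in \cite{li} are defined by the following property: for each $K$, some column $\gamma^\star$ has all entries at least $\epsilon'$ in both $Q_{K+L}\cdots Q_{K+1}$ and $Q_{K+L-1}\cdots Q_K$. Given such a pair, iterating \eqref{sandwich} places every entry of $d_{K+L}-\epsilon'd_K(\gamma^\star)$ between $(1-\epsilon')\min d_K$ and $(1-\epsilon')\max d_K$. This is White's estimate $\spn(d_{K+L})\le(1-\epsilon')\spn(d_K)$. Theorem~\ref{uni} therefore also holds with $(L,\epsilon')$ in place of $(N,\epsilon)$.
\end{remark}

\section{Proof of Lemma~\ref{chain}}\label{appD}
($i$) Fix $z\in\mathcal{Z}$ and let $\phi(s,y,a)=(z,a)$, the policy that repeats the previous control. By \eqref{kernel}, the disjoint sets $\mathcal{S}\times\mathcal{Y}\times\{a\}$ are closed for $p_\phi$. Hence $\phi$ has at least $|\mathcal{A}|$ recurrent classes.

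($ii$) Choose $\bar a$ and $m\ge1$ such that $\mathbf{P}_{\bar a}^n$ has positive entries for all $n\ge m$. Let $C$ be a recurrent class of gain $g$ for a policy $\phi$, and let $(s',y',b)\in C$. This state is entered with positive probability under some decision $(z,b)$. By \eqref{kernel}, $\Pr(Y=y')>0$ and column $s'$ of $\mathbf{P}_b^z$ is nonzero.

From any state $(s,y,a)$, use $(z,\bar a)$ for $m$ epochs and then use $(z,b)$. Given the delays, the resulting sample is $s'$ with probability $[\mathbf{P}_a^y\mathbf{P}_{\bar a}^n\mathbf{P}_b^z]_{s,s'}$ for some $n\ge m$, and this is positive. Thus $C$ is reachable from every state.

Now follow $\phi$ on $C$, and elsewhere take the first decision of a shortest positive-probability path to $C$. This policy has $C$ as its only recurrent class, with gain $g$.\hfill$\blacksquare$

\end{document}
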